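# ASYMPTOTICALLY EXACT MINIMAX REGRET FOR LINEAR BANDITS WITH SUBEXPONENTIALLY MANY ACTIONS, AND SIMPLE REGRET WITH ARBITRARILY MANY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a stochastic linear bandit, a learner chooses among $N$ fixed actions in the $d$-dimensional unit ball, and the mean rewards are linear in an unknown parameter from the same ball. For Gaussian or bounded rewards, the known upper and lower regret bounds differ by an unbounded factor. We close this gap and identify the leading constant. Under standard Gaussian noise, if $N/d\to\infty$ and $\log N=o(d)$, the minimax regret on the hardest set of $N$ actions is
$$(1+o(1))\min\{T,\sqrt{2dT\log(N/d)}\},$$
uniformly in the horizon $T$. For $T\ge d^6$, the formula also holds for rewards in $[-1,1]$ and for rewards with variance at most one. A uniformly random set of unit vectors attains it with high probability. We also determine the minimax *simple* regret when the number of actions is unrestricted. Under Gaussian noise and for $T\ge d^2$, it is $(1+o(1))\,d/(2\sqrt T)$ as $d\to\infty$, and a random set of $2^{d/2}$ actions attains it. Both lower bounds come from one principle: below an information threshold, a prior on a random code behaves like a Gaussian prior, even for an adaptive learner that knows the code.

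## 1 INTRODUCTION

The linear bandit is the basic model of learning from actions that share information through features (Auer, 2002; Dani et al., 2008). With $N$ fixed actions in dimension $d$ and sub-Gaussian noise, standard algorithms have regret $\sqrt{dT\log N}$ up to constants and logarithms of the horizon (Lattimore & Szepesvári, 2020). With full information, the corresponding problem is understood exactly. The minimax regret against $N$ experts with losses in $[0,1]$ is asymptotic to $\sqrt{(T/2)\log N}$ (Cesa-Bianchi et al., 1997).

Under bandit feedback, even the order has been unclear. The usual lower bound takes a product of $k$ multi-armed problems with $d/k$ arms each. It has $N=(d/k)^k$ actions and regret of order $\sqrt{kdT}$. For polynomially many actions, this is no more than the multi-armed rate $\sqrt{dT}$.

Anonymous (2026) recently determined the order for heavy-tailed rewards and polynomially many actions. At finite variance, their rate is $\sqrt{dT\log(1+N/d)}$. Their hard instances use rare large rewards with action-dependent laws. They leave open whether the bound holds for Gaussian or bounded rewards, what happens beyond polynomial cardinalities, and how it depends on the action geometry. We ask for more than the order:

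> *What exactly is the minimax regret of the standard linear bandit with $N$ actions in dimension $d$, and which action sets attain it?*

A short calculation suggests the answer. Let the actions be random unit vectors, and let the parameter be $\rho$ times one of them. A typical pull has mean of order $\rho/\sqrt d$ and yields $\rho^2/(2d)$ nats. After $\log(N/d)$ nats, about $d$ candidates remain, and testing them one by one is comparatively cheap. Until then, each round costs $\rho$. Setting $T\rho^2/(2d)=\log(N/d)$ gives regret $\sqrt{2dT\log(N/d)}$.

We prove that no adaptive strategy improves on this calculation and that no action set is harder. Our contributions are the following.

- **Exact regret.** If $N/d\to\infty$ and $\log N=o(d)$, the minimax regret under Gaussian or sub-Gaussian noise is
$$(1+o(1))\min\{T,\sqrt{2dT\log(N/d)}\}\tag{1.1}$$
for every horizon. For $T\ge d^6$, this also holds for bounded rewards and for the finite-variance model of Anonymous (2026). Under Gaussian noise, we also obtain the order, with universal constants, for all $2\le N\le e^d$.
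- **Typical sets are hardest.** In the range of (1.1), a uniformly random set of $N$ unit vectors attains the lower bound with probability at least $1-2e^{-d}$. The bound survives the addition of arbitrary actions from the unit ball.
- **Exact simple regret for unrestricted action sets.** Under Gaussian noise and for $T\ge d^2$, the minimax simple regret over all action sets is $(1+o(1))\,d/(2\sqrt T)$. A random code with half a bit per dimension is a hardest set. A nonadaptive design followed by a Euclidean projection attains the bound on every set.

**Organization.** Section 2 discusses earlier work, and Section 3 states the main theorems. Sections 4 and 5 give the lower and upper bounds. Appendices A and B complete their proofs, and Appendix C treats the remaining cardinalities up to constants.

## 2 RELATED WORK

Bubeck et al. (2012) proved an $O(\sqrt{dT\log N})$ bound for exponential weights. Russo & Van Roy (2016) bounded the Bayesian regret of Thompson sampling by $\sqrt{2dT\log N}$, in our normalization of rewards to $[-1,1]$. Ito (2024) obtained a leading term of order $\sqrt{dT\log(N/d)}$. Lower bounds with a logarithmic cardinality factor are known for changing action sets (Li et al., 2019) and for nonstochastic bandits with expert advice (Chase et al., 2025). For a fixed set, Tajdini et al. (2026) use the product construction, and Anonymous (2026) use low-coherence codes. The latter is the closest work. We take from it the idea of planting the parameter at a codeword, and the distinction between shared evidence and a short list of directly tested actions.

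For arbitrary compact sets, Wang (2026) proves regret $O(d\sqrt T)$. Pure exploration has been studied through optimal design (Soare et al., 2014), and Maiti et al. (2026) examine when adaptivity helps. Singhvi et al. (2026) compute limiting Bayes regret in a high-dimensional Gaussian model, which is a different question from the minimax one.

Our lower bound builds on soft covering (Wyner, 1975; Han & Verdú, 1993). It is related to all-or-nothing transitions in nonadaptive estimation (Niles-Weed & Zadik, 2020) and to limits on adaptive sensing (Arias-Castro et al., 2013). The new step is a covering statement that holds simultaneously for all posteriors an adaptive policy can reach.

Our regret algorithm combines grouping of actions (Chen et al., 2024), bonuses in a master algorithm (Foster et al., 2020), and learned control variates (Rakhlin & Sridharan, 2013). Its master uses Tsallis regularization (Audibert & Bubeck, 2009) with the clipping and bias correction of Zhao et al. (2025). For simple regret, we use the exchange argument for exact designs (Madan et al., 2019). The quadratic bound in that proof parallels the insider-trading calculation of Rochet & Vila (1994).

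## 3 MAIN RESULTS

### 3.1 Setting and Notation

The learner knows a compact set $\mathcal A\subset B_2^d$ and the horizon $T$. An instance consists of $\theta\in B_2^d$ and, for each action $a$, a stationary reward law with mean $a^\top\theta$. Every pull gives a fresh draw $Y$. We consider four classes of laws:

- *Gaussian:* $Y-a^\top\theta\sim\mathcal N(0,1)$.
- *Bounded:* $Y\in[-1,1]$.
- *Sub-Gaussian:* $\mathbb E e^{t(Y-a^\top\theta)}\le e^{t^2/2}$ for all real $t$.
- *Finite variance:* $\operatorname{Var}Y\le1$.

The first two classes lie in the third, and the third lies in the fourth.

Let $\mu^\star=\max_{a\in\mathcal A}a^\top\theta$, and let $X_t$ be the action played in round $t$. The regret is $\mathbb E\sum_{t\le T}(\mu^\star-X_t^\top\theta)$. If the policy recommends a possibly random action $x\in\mathcal A$ after round $T$, its simple regret is $\mathbb E(\mu^\star-x^\top\theta)$.

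For a given class, write $\mathfrak R_T(\mathcal A)$ and $\mathfrak S_T(\mathcal A)$ for the minimax regret and the minimax simple regret. Their suprema over sets of at most $N$ actions are $\mathfrak R_T(d,N)$ and $\mathfrak S_T(d,N)$. The value $N=\infty$ allows all compact sets. Recommending the action of a uniformly random round shows that
$$T\,\mathfrak S_T(\mathcal A)\le\mathfrak R_T(\mathcal A).\tag{3.1}$$

Throughout, $L=\log(N/d)$, logarithms are natural, and $C$ is a universal constant that may change between occurrences.

### 3.2 The Minimax Values

**Theorem 3.1 (Subexponentially many actions).** *For every $\varepsilon\in(0,1)$ there is $K$ such that, whenever $Kd\le N\le e^{d/K}$,*
$$(1-\varepsilon)\min\{T,\sqrt{2dTL}\}\le T\,\mathfrak S_T(d,N)\le\mathfrak R_T(d,N)\le(1+\varepsilon)\min\{T,\sqrt{2dTL}\}.$$
*This holds for every $T\ge1$ in the Gaussian and sub-Gaussian classes. It holds for every $T\ge d^6$ in the bounded and finite-variance classes.*

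**Theorem 3.2 (Arbitrarily many actions).** *Consider the Gaussian, sub-Gaussian, or finite-variance class. For every $\varepsilon\in(0,1)$, all sufficiently large $d$, all $2^{d/2}\le N\le\infty$, and all $T\ge d^2$,*
$$(1-\varepsilon)\frac d{2\sqrt T}\le\mathfrak S_T(d,N)\le\frac d{2\sqrt{T-d+1}}.$$

**Corollary 3.3 (Order up to exponential cardinalities).** *In the Gaussian and sub-Gaussian classes, for $d\ge2$, $2\le N\le e^d$, and $T\ge1$,*
$$\mathfrak R_T(d,N)=\Theta\big(\min\{T,\sqrt{dT\log(1+N/d)}\}\big),$$
*with universal constants.*

Theorem 3.1 follows from Theorems 4.1 and 5.1. Theorem 3.2 follows from Theorem 4.2 with $\phi=1/\sqrt2$ and from Theorem 5.4.

**Scope of the theorems.** The constants are asymptotic, and the convergence our proofs give is slow. The condition $Kd\le e^{d/K}$ forces $d$ to be large. Some upper limit on $N$ is necessary in Theorem 3.1, since Theorem 3.2 shows that its simple-regret formula fails at $N=2^{d/2}$. For exponentially large $N$, we do not determine the constant for cumulative regret. We make no claim about infinite-variance rewards.

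### 3.3 Comparison with Previous Bounds

Table 1 lists the closest results known to us.

**Table 1:** Regret on a fixed set of $N$ actions, for long horizons and $N\gg d$.

| Result | Rewards | Bound |
|---|---|---|
| Product construction, $N=(d/k)^k$ | Gaussian or bounded | $\Omega(\sqrt{kdT})$ |
| Russo & Van Roy (2016), Bayesian | Bounded | At most $\sqrt{2dT\log N}$ |
| Ito (2024), leading term | Bounded | $O(\sqrt{dTL})$ |
| Anonymous (2026), $N\le d^B$ | Finite variance | $\Theta_B(\sqrt{dTL})$ |
| Theorem 3.1, $\log N=o(d)$ | Each of the four classes | $(1+o(1))\sqrt{2dTL}$ |

Throughout the range of Theorem 3.1, the product construction falls short by a diverging factor. For $N=d^a$ with fixed $a>1$, that factor has order $\sqrt{\log d}$.

Two further consequences hold in this range when $T\ge d^6$. First, Gaussian noise is asymptotically least favorable among all finite-variance laws, so rare large rewards add nothing to the leading term. Second, our lower bound is an average over a prior. It therefore shows that no policy can improve the constant of Russo & Van Roy (2016) when $\log d=o(\log N)$.

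## 4 LOWER BOUND: A RANDOM CODE IMITATES A GAUSSIAN PRIOR

A learner that knows the code can aim its pulls at the codewords that currently look likely. Bounding the information of each pull by its worst case would lose the constant. We instead compare the whole experiment with one in which the parameter is Gaussian.

The argument has three steps. Under a Gaussian prior, the information density has small fluctuations for every policy (Section 4.2). A random code covers all the resulting posteriors at once (Section 4.3). It then suffices to bound the learner's reward under the Gaussian prior (Sections 4.4 and 4.5).

### 4.1 Lower Bounds for Random Action Sets

Let $v_1,\dots,v_N$ be independent and uniform on the unit sphere.

**Theorem 4.1 (Subexponential codes).** *For every $\varepsilon\in(0,1)$ there is $K$ with the following property. If $Kd\le N\le e^{d/K}$, then with probability at least $1-2e^{-d}$, every compact set with $\{v_1,\dots,v_N\}\subseteq\mathcal A\subseteq B_2^d$ satisfies*
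$$\mathfrak S_T(\mathcal A)\ge(1-\varepsilon)\min\{1,\sqrt{2dL/T}\}.$$
*This holds for all $T\ge1$ with Gaussian rewards, and for all $T\ge(dL)^3$ with rewards in $\{-1,1\}$.*

**Theorem 4.2 (Exponential codes).** *Fix $\varepsilon\in(0,1)$ and $\phi\in(0,1/\sqrt2]$, and let $N=\lfloor(1-\phi^2)^{-d/2}\rfloor$. For sufficiently large $d$, with probability at least $1-3e^{-d}$, Gaussian rewards give*
$$\mathfrak S_T(\{v_1,\dots,v_N\})\ge(1-\varepsilon)\,\phi\sqrt{1-\phi^2}\,\frac d{\sqrt T}\qquad\text{for all }T\ge d^2.$$

We treat Gaussian rewards here and binary rewards in Appendix A.3. We assume throughout that $L$ exceeds a large universal constant.

### 4.2 The Gaussian Reference Experiment

Choose $s\in(0,1]$ such that
$$\tfrac d2\log(1+s)\le L-L^{2/3},\qquad\text{and set}\qquad\sigma^2=sd/T.\tag{4.1}$$
Since $\log(1+s)\ge s\log2$, we have $sd\le3L$.

Fix any policy whose actions and recommendation $x$ lie in $B_2^d$. Let $P_z$ be the law of its transcript, including its random seed, when $\theta=\sigma z$. Then
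$$\frac{dP_z}{dP_0}=\exp\big(b^\top z-\tfrac12z^\top Az\big),\qquad b=\sigma\sum_tY_tX_t,\qquad A=\sigma^2\sum_tX_tX_t^\top,\tag{4.2}$$
and $\operatorname{tr}A\le sd$.

Let $G=\mathcal N(0,I_d)$. Write $\mathbb P$ for the joint law of $z\sim G$ and the transcript, and $Q$ for the marginal law of the transcript. This experiment is only a reference, so $\sigma z$ need not lie in the unit ball.

By (4.2), the posterior of $z$ is $\mathcal N(m,\Sigma)$, where $\Sigma=(I+A)^{-1}$ and $m=\Sigma b$. Let $f(z)$ be its density with respect to $G$. Bayes' rule gives $f(z)=dP_z/dQ$.

**Lemma 4.3 (Information density under adaptive sampling).** *Let $\tau=e^L/L^{10}$. For every policy,*
$$\mathbb P(f(z)>\tau)\le CL^{-1/3}\qquad\text{and}\qquad\mathbb E(x^\top z)^2\le4L.$$

*Proof.* The vector $\zeta=\Sigma^{-1/2}(z-m)$ is standard Gaussian given the transcript, and
$$\log f(z)=\tfrac12\log\det(I+A)+D,\qquad D=\tfrac12(\|z\|^2-\|\zeta\|^2).$$
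By concavity of the logarithm, the first term is at most $\frac d2\log(1+s)\le L-L^{2/3}$.

Both $\|z\|^2-d$ and $\|\zeta\|^2-d$ have second moment $2d$. Since $z=m+\Sigma^{1/2}\zeta$, the expectation of their product given the transcript is
$$\operatorname{Cov}(\zeta^\top\Sigma\zeta,\|\zeta\|^2)=2\operatorname{tr}\Sigma\ge2d-2sd,$$
where we used $\Sigma\succeq I-A$. Hence $\mathbb ED^2\le sd\le3L$. The event $f(z)>\tau$ requires $D>L^{2/3}-10\log L$, so Markov's inequality for $D^2$ gives the first claim.

For the second, $\mathbb E\|m\|^2=d-\mathbb E\operatorname{tr}\Sigma\le sd$, and $\mathbb E(x^\top z)^2\le\mathbb E\|m\|^2+1$. □

### 4.3 Covering All Posteriors at Once

Draw $z_1,\dots,z_N$ independently from $G$, and realize the actions as $v_u=z_u/\|z_u\|$. Let $G_N$ be the empirical measure of the $z_u$. We write $GF$ and $G_NF$ for the integrals of a function $F$.

**Lemma 4.4 (Uniform soft covering).** *With probability at least $1-e^{-d}$, the inequality*
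$$G_NF\ge(1-C/L)\,GF-CL^9e^{-L}\tag{4.3}$$
*holds simultaneously for all functions*
$$F(z)=\min\{1,e^{c+b^\top z-z^\top Az/2}\}\,\mathbf 1\{x^\top z\le h\}$$
*with $c,h\in\mathbb R$, $b,x\in\mathbb R^d$, $A\succeq0$, and $\operatorname{tr}A\le3L$.*

Appendix A.1 gives the proof. The family has about $d^2$ parameters, so a direct uniform bound would put the threshold at $\log(N/d^2)$. The trace constraint lets us replace $A$ by a random matrix whose rank is polynomial in $L$. This is what produces $\log(N/d)$.

Fix $\delta\in(0,1/8]$ and assume $d\ge8/\delta^2$. Call $u$ *typical* if $|\|z_u\|-\sqrt d|\le\delta\sqrt d$. By Chebyshev's inequality for $\|z_u\|^2$, each index is typical with probability at least $3/4$. By Hoeffding's inequality, at least half the indices are typical, except with probability $e^{-N/8}\le e^{-d}$.

Fix a code with this property for which (4.3) holds. The policy may depend on the code in any way.

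**Proposition 4.5 (Transfer to the code).** *Assume (4.1), $(1+\delta)\sigma\sqrt d\le1$, and $h\le(1-\delta)\sqrt d$. Draw $u$ uniformly from the typical indices, and set $\theta=\sigma z_u$. On any action set in $B_2^d$ that contains $v_1,\dots,v_N$, the average simple regret is at least*
$$\sigma\big((1-\delta)\sqrt d-h\big)\big(1-2\,\mathbb P(x^\top z>h)-CL^{-1/3}\big).\tag{4.4}$$

*Proof.* For each transcript, apply (4.3) to $F(z)=\min\{1,f(z)/\tau\}\mathbf 1\{x^\top z\le h\}$. We have $\tau\,GF\le Gf=1$ and $\tau L^9e^{-L}=1/L$. Therefore
$$\begin{aligned}\frac1N\sum_uP_{z_u}(x^\top z_u\le h)&\ge\int\tau\,G_NF\,dQ\ \ge\ \int\tau\,GF\,dQ-\frac CL\\&\ge\mathbb P\big(f(z)\le\tau,\ x^\top z\le h\big)-\frac CL.\end{aligned}\tag{4.5}$$
Take complements and apply Lemma 4.3. Since at least half the indices are typical, the average of $P_{z_u}(x^\top z_u>h)$ over typical $u$ is at most $2\,\mathbb P(x^\top z>h)+CL^{-1/3}$.

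For typical $u$, the parameter $\sigma z_u$ lies in the unit ball. The action $v_u$ is optimal, with mean at least $(1-\delta)\sigma\sqrt d$. The gap of $x$ is always nonnegative, and it is at least $\sigma((1-\delta)\sqrt d-h)$ when $x^\top z_u\le h$. □

### 4.4 Proof of Theorem 4.1

Take $h=\delta\sqrt d$ and
$$s=\min\Big\{\frac{2(L-L^{2/3})}d,\ \frac T{(1+\delta)^2d^2}\Big\}.$$
Since $L\le d/K$, we have $s\le1$ for $K\ge2$, and (4.1) holds. Moreover,
$$\sigma\sqrt d=\min\Big\{\sqrt{2d(L-L^{2/3})/T},\ \frac1{1+\delta}\Big\}.$$
Lemma 4.3 gives $\mathbb P(x^\top z>h)\le4L/(\delta^2d)\le4/(\delta^2K)$. Hence (4.4) is at least
$$(1-2\delta)\Big(1-\frac8{\delta^2K}-CL^{-1/3}\Big)\sigma\sqrt d.$$
Choose $\delta$ small and then $K$ large, noting that $L\ge\log K$. The event on which the code was fixed does not depend on $T$ or on $\mathcal A$. □

### 4.5 Exponential Codes and Proof of Theorem 4.2

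Now let $N=\lfloor(1-\phi^2)^{-d/2}\rfloor$ and
$$s=\frac{\phi^2}{(1+\delta)^2(1-\phi^2)}.\tag{4.6}$$
For fixed $\phi$ and $\delta$, the difference $L-\frac d2\log(1+s)$ grows linearly in $d$. Thus (4.1) holds for large $d$. Also $(1+\delta)\sigma\sqrt d\le1$ for $T\ge d^2$.

The posterior mean can now have norm close to $\phi\sqrt d$. A random direction has correlation about $\phi$ with its nearest codeword. The next lemma shows that a policy cannot gain by steering its posterior mean toward a codeword.

**Lemma 4.6 (No steering).** *With probability at least $1-e^{-d}$, the code has the following property. For every policy and every $T\ge d^2$,*
$$\mathbb P\big(\max_uv_u^\top m>(\phi^2+2\delta)\sqrt d\big)\le C_{\phi,\delta}\,d^{-1/2}.$$

The proof is in Appendix A.2. A codeword that crosses the level $\phi^2\sqrt d$ enters a list of polynomial size, and no member of so short a list can gain another $\delta\sqrt d$.

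*Proof of Theorem 4.2.* The recommendation $x$ is one of the $v_u$. Given the transcript, $x^\top(z-m)$ is a centered Gaussian with variance at most one. For $h=(\phi^2+3\delta)\sqrt d$, Lemma 4.6 therefore gives $\mathbb P(x^\top z>h)=o(1)$, uniformly over policies and horizons. By (4.4), the simple regret is at least
$$(1-o(1))\,(1-\phi^2-4\delta)\,\frac{\phi}{(1+\delta)\sqrt{1-\phi^2}}\,\frac d{\sqrt T}.$$
Choose $\delta$ small. □

## 5 MATCHING UPPER BOUNDS VIA GROUPING AND PROJECTION

Regret at most $T$ is always achievable. Let $c$ be the point of $\operatorname{conv}\mathcal A$ closest to the origin. Then $\|a-c\|\le\|a\|\le1$ for all $a\in\mathcal A$, so playing random actions with mean $c$ costs at most one per round. It remains to treat $T\ge2dL$.

**Theorem 5.1 (Upper bound for every finite action set).** *Let $H\ge2$, $N\ge3d$, and $T\ge2dL$. On every set of at most $N$ actions with sub-Gaussian rewards, Algorithm 1 has regret at most*
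$$\Big(1+\frac4H+C_H\big(L^{-1/2}+d^{-1}\big)\Big)\sqrt{2dTL},\tag{5.1}$$
*where $C_H$ depends only on $H$. For finite-variance rewards, a variant satisfies (5.1) with the additional term $CH^2d^3\log(dT)$.*

To obtain the upper bound in Theorem 3.1, choose $H$ large and then $K$ large. When $T\ge d^6$, the additional term is $o(\sqrt{dT})$ as $d\to\infty$.

### 5.1 Direct Estimates Across Groups, Linear Estimates Within Them

We split the actions into $d$ groups. Inside each group, exponential weights with linear estimates pays only for the entropy $\log(N/d)$. A master algorithm selects among the groups using direct estimates, at the lower-order cost $O(H\sqrt{dT})$.

The estimates inside a rarely selected group can have large variance. We give each group a bonus that covers this variance, so the learner pays only the average bonus of the groups it selects.

**Lemma 5.2 (Master algorithm).** *Consider $M$ arms and $T$ rounds. Suppose that, given the past and the choice of arm $k$, the reward $W_t$ has second moment at most $V$ and a mean $m_{t,k}$ determined by the past. There is a policy, knowing $M$, $V$, and $T$, such that every fixed $k$ satisfies*
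$$\mathbb E\sum_t(m_{t,k}-W_t)\le7\sqrt{VMT}.$$

Appendix B.1 gives the policy and the proof.

### 5.2 The Algorithm

List the actions as $a_1,\dots,a_N$, with repetitions if necessary, and put $\mu_i=a_i^\top\theta$. Inverses are taken on the span of the actions. By the Kiefer–Wolfowitz theorem (Lattimore & Szepesvári, 2020, Theorem 21.1), some distribution $\lambda$ satisfies $a_i^\top(\sum_j\lambda_ja_ja_j^\top)^{-1}a_i\le d$ for all $i$.

---

**Algorithm 1** Grouped exponential weights

Set $\eta=\sqrt{2L/(dT)}$, $\gamma=\eta d/H$, and $\beta=\frac25H^{-3}e^{-2H}$. Partition $[N]$ into nonempty groups $S_1,\dots,S_d$ of size at most $2N/d$. Let $p_1$ be uniform within each group, and let $\vartheta_{1,k}=0$. Start the master with $M=d$ and $V=4H^2$.

For $t=1,\dots,T$:

1. Obtain the master's distribution $w_t$. For $i\in S_k$, set $\pi_{t,i}=(1-\gamma)w_{t,k}p_{t,i}+\gamma\lambda_i$. Compute
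$$Q_t=\sum_i\pi_{t,i}a_ia_i^\top,\qquad\ell_{t,i}=a_i^\top Q_t^{-1}a_i,\qquad b_{t,k}=\frac{1+1/H}2\,\eta\sum_{i\in S_k}p_{t,i}\ell_{t,i}.$$
2. Draw $J_t\sim w_t$. With probability $1-\gamma$, draw $I_t$ from $p_t$ on $S_{J_t}$; otherwise draw $I_t\sim\lambda$. Observe $Y_t$, and give the master the reward $W_t=Y_t+b_{t,J_t}$.
3. For every $k$ and $i\in S_k$, set $g_{t,i}=\eta a_i^\top Q_t^{-1}a_{I_t}$, $r_{t,k}=Y_t-a_{I_t}^\top\vartheta_{t,k}$, and
$$y_{t,i}=\eta a_i^\top\vartheta_{t,k}+g_{t,i}r_{t,k}-\tfrac12g_{t,i}^2+\tfrac12\eta^2\ell_{t,i}.\tag{5.2}$$
4. Within each group, set $p_{t+1,i}\propto p_{t,i}e^{y_{t,i}}$. With $\omega_{t,k}=\sum_{i\in S_k}p_{t,i}g_{t,i}^2$, let $\vartheta_{t+1,k}$ be the projection of $\vartheta_{t,k}+\beta\omega_{t,k}r_{t,k}a_{I_t}$ onto $B_2^d$.

---

The last two terms of (5.2) cancel in expectation. They control the exponential moment without clipping. The regression vectors $\vartheta_{t,k}$ remove the contribution of the mean rewards to the variance.

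### 5.3 Proof of Theorem 5.1

Write $\mathbb E_t$ for expectation given the first $t-1$ rounds. Since $T\ge2dL$, we have $\gamma\le1/H$. The design $\lambda$ ensures $\ell_{t,i}\le d/\gamma$, and therefore
$$|g_{t,i}|\le H,\qquad\mathbb E_t[g_{t,i}a_{I_t}]=\eta a_i,\qquad\mathbb E_tg_{t,i}^2=\eta^2\ell_{t,i}\le\eta H.\tag{5.3}$$
In particular, $0\le b_{t,k}\le H$. Given $J_t$, the second moment of $W_t$ is at most $(1+H)^2+1\le4H^2$, as the master requires.

**Lemma 5.3 (The bonus covers the variance).** *Let $S_k$ contain an optimal action, and put $\bar\mu_t=\sum_{i\in S_k}p_{t,i}\mu_i$. Then*
$$\mathbb E\sum_t(\mu^\star-\bar\mu_t-b_{t,k})\le\frac{L+C_H}\eta+C_H\eta T.$$

Appendix B.2 proves the lemma. For this group, the master's mean reward satisfies $m_{t,k}\ge\bar\mu_t+b_{t,k}-2\gamma$. Since $\sum_i\pi_{t,i}\ell_{t,i}\le d$, we also have
$$\mathbb E_tb_{t,J_t}\le\frac{1+1/H}{1-\gamma}\cdot\frac{\eta d}2\le\Big(\frac12+\frac2H\Big)\eta d.$$
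The regret equals
$$\mathbb E\sum_t(\mu^\star-m_{t,k})+\mathbb E\sum_t(m_{t,k}-W_t)+\mathbb E\sum_tb_{t,J_t}.$$
By Lemmas 5.2 and 5.3, it is at most
$$\frac{L+C_H}\eta+C_H\eta T+2\gamma T+14H\sqrt{dT}+\Big(\frac12+\frac2H\Big)\eta dT.$$
Substituting $2L/\eta=\eta dT=H\gamma T=\sqrt{2dTL}$ gives (5.1). Appendix B.3 treats finite variance. □

### 5.4 Simple Regret on Every Compact Set

**Theorem 5.4 (Design and projection).** *For every compact $\mathcal A$ and every $T\ge d$, a nonadaptive policy has simple regret at most $d/(2\sqrt{T-d+1})$ in the finite-variance class.*

*Proof.* Work in the span of $\mathcal A$, of dimension $r\le d$. The case $r=0$ is trivial. Choose $X_1,\dots,X_T\in\mathcal A$ to maximize the determinant of $V=\sum_tX_tX_t^\top$, and write $\ell(a)=a^\top V^{-1}a$. Replacing $X_t$ by $a\in\mathcal A$ cannot increase the determinant, so
$$(1-\ell(X_t))(1+\ell(a))+(X_t^\top V^{-1}a)^2\le1.$$
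Summing over $t$ gives $(T-r)(1+\ell(a))+\ell(a)\le T$. Hence $\ell(a)\le\rho^2$, where $\rho^2=d/(T-d+1)$.

Play these actions and form $y=V^{-1/2}\sum_tY_tX_t$. Then $y=V^{1/2}\theta+\xi$, with $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le d$. Put $\kappa=\sqrt d/\rho$, and let $c$ be the Euclidean projection of $y/\kappa$ onto $V^{-1/2}\operatorname{conv}\mathcal A$. Recommend a random action with mean $V^{1/2}c$.

Let $a=V^{-1/2}a^\star$ for an optimal action $a^\star$, so that $\|a\|\le\rho$. The projection satisfies $\langle y-\kappa c,a-c\rangle\le0$. Given the observations, the expected gap is therefore
$$\begin{aligned}\langle a-c,y-\xi\rangle&\le\kappa\langle a-c,c\rangle+\langle c-a,\xi\rangle\\&=\tfrac\kappa4\|a\|^2-\kappa\|c-a/2\|^2+\langle c-a/2,\xi\rangle-\tfrac12\langle a,\xi\rangle\\&\le\frac{\kappa\rho^2}4+\frac{\|\xi\|^2}{4\kappa}-\tfrac12\langle a,\xi\rangle.\end{aligned}$$
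Its expectation is at most $\rho\sqrt d/2$. □

## 6 CONCLUSION

For $N\gg d$ and $\log N=o(d)$, the minimax regret of the Gaussian linear bandit is asymptotic to $\min\{T,\sqrt{2dT\log(N/d)}\}$, and a random set of unit vectors attains it with high probability. For unrestricted action sets and $T\ge d^2$, the minimax simple regret is asymptotic to $d/(2\sqrt T)$.

Two exact values remain open in the exponential range. One is the constant for cumulative regret. The other is the simple-regret constant below half a bit per dimension, where we conjecture that Theorem 4.2 is tight.

## A COMPLETION OF THE LOWER BOUNDS

We use two published facts. For a class of sets, let $\Pi(j)$ be the largest number of subsets that it induces on $j$ points.

**Polynomial classes** (Anthony & Bartlett, 1999, Theorem 8.3). Suppose the sets are $\{z:p(w,z)\ge0\}$, where $p$ is a polynomial of degree at most two in the parameter $w\in\mathbb R^n$. Then $\Pi(j)\le2(4ej/n)^n$ for $j\ge n$.

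**Relative deviations** (Boucheron et al., 2005, Theorem 5.1). Let $P_N$ be the empirical measure of $N$ independent samples from $P$, and put $\alpha=[\log\Pi(2N)+\log4+d]/N$. Each of the following inequalities holds, with probability at least $1-e^{-d}$, simultaneously for all sets $E$ in the class:
$$P(E)-P_N(E)\le2\sqrt{\alpha P(E)},\qquad P_N(E)-P(E)\le2\sqrt{\alpha P_N(E)}.\tag{A.1}$$

### A.1 Proof of Lemma 4.4

**Low rank.** Let $k=\lceil8L^7\rceil$. First consider functions $F'$ of the stated form whose matrix is positive semidefinite of rank at most $k$, with no trace constraint. For $t\in(0,1]$, the level set $\{F'\ge t\}$ is an intersection of two sets of the form
$$\Big\{z:c'+b'^\top z-\sum_{j\le k}(w_j^\top z)^2\ge0\Big\}.$$
Each of these sets has $n=1+d+dk$ parameters. For large $L$, we have $d\le n\le CdL^7\le N$. The intersections therefore satisfy $\log\Pi(2N)\le CdL^8$, so $\alpha\le CL^8e^{-L}$.

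The first inequality in (A.1) gives $G_N(E)\ge(1-1/L)G(E)-L\alpha$ for all such intersections. Integrating over $t$ yields, simultaneously for all $F'$,
$$G_NF'\ge(1-1/L)\,GF'-CL^9e^{-L}.\tag{A.2}$$

**Bounded trace.** Fix a code satisfying (A.2) and any $F$ from the lemma. Draw independent $w_1,\dots,w_k\sim\mathcal N(0,A)$. Define $F'$ by replacing $A$ with
$$A'=\frac1{(1-L^{-3})k}\sum_{j\le k}w_jw_j^\top.$$
For each fixed $z$, the sum $\sum_j(w_j^\top z)^2$ is distributed as $(z^\top Az)\chi_k^2$. The standard bound $\Pr(|\chi_k^2/k-1|>t)\le2e^{-kt^2/8}$, valid for $t\in(0,1)$, shows that with probability at least $1-2e^{-L}$,
$$z^\top Az\le z^\top A'z\le(1+3L^{-3})\,z^\top Az.$$
Let $\mathbb E'$ average over the $w_j$. Since both functions take values in $[0,1]$,
$$\begin{aligned}F(z)&\ge\mathbb E'F'(z)-2e^{-L}&&\text{for every }z,\\ \mathbb E'F'(z)&\ge e^{-18/L}F(z)-2e^{-L}&&\text{if }z^\top Az\le12L^2.\end{aligned}$$

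Diagonalize $A$ and use $\operatorname{tr}A\le3L$. Convexity gives
$$\int e^{z^\top Az/(12L)}\,dG\le\mathbb Ee^{\chi_1^2/4}=\sqrt2,$$
so $G(z^\top Az>12L^2)\le\sqrt2e^{-L}$. Combining these bounds with (A.2),
$$G_NF\ge\mathbb E'G_NF'-2e^{-L}\ge(1-1/L)e^{-18/L}\,GF-CL^9e^{-L}.\qquad\square$$

### A.2 Proof of Lemma 4.6

**Caps contain few codewords.** For a unit vector $e$, consider the spherical cap $\{v:v^\top e\ge\phi\}$. Since $\phi^2\le1/2$, both the cap and the origin lie in the ball with center $\phi e$ and radius $\sqrt{1-\phi^2}$. The cone joining the origin to the cap lies in this ball too. Comparing volumes shows that the cap has measure at most $(1-\phi^2)^{d/2}\le1/N$.

The second inequality in (A.1) implies $P_N(E)\le2P(E)+4\alpha$. For halfspaces, $N\alpha\le Cd^2$. Thus, with probability at least $1-e^{-d}$, every such cap contains at most $Cd^2$ codewords. Fix a code with this property.

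Let $m_t$ and $\Sigma_t$ be the posterior mean and covariance after $t$ rounds of the reference experiment. Put $n=\lceil\sqrt d\rceil$ and $t_j=\lceil jT/n\rceil$ for $0\le j\le n$. We show that each of three events fails with probability at most $C_{\phi,\delta}d^{-1/2}$.

**(a) For all $j$, $\|m_{t_j}\|\le\phi\sqrt d$.** The variable $Z_t=\|m_t\|^2+\operatorname{tr}\Sigma_t-d$ is a conditional expectation of $\|z\|^2-d$, so $\mathbb EZ_t^2\le2d$. Jensen's inequality gives $\operatorname{tr}\Sigma_t\ge d/(1+s)$. Hence
$$\|m_t\|^2\le\frac s{1+s}\,d+Z_t.$$
By (4.6), $s/(1+s)<\phi^2$. Apply Chebyshev's inequality and a union bound over $j$.

**(b) For all $j\ge1$, $\|m_{t_j}-m_{t_{j-1}}\|\le\delta\sqrt d$.** Given the past and the current action, $\Delta=m_t-m_{t-1}$ is a centered Gaussian. Its covariance is $\Sigma_{t-1}-\Sigma_t$, whose trace is at most $\sigma^2$. For any vector $y$ determined by the past, the conditional fourth moment therefore satisfies
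$$\mathbb E\|y+\Delta\|^4\le\|y\|^4+6\sigma^2\|y\|^2+3\sigma^4.$$
By induction, a sum of $l$ consecutive increments has second moment at most $l\sigma^2$ and fourth moment at most $3l^2\sigma^4$. Each block has $l\le2T/n$ rounds, so $l\sigma^2\le2\sqrt d$. The failure probability is at most $12n/(\delta^4d)$.

**(c) Listed codewords gain at most $\delta\sqrt d$.** Define $\mathcal L_j=\{u:v_u^\top m_{t_j}>\phi\|m_{t_j}\|\}$. This list is known at time $t_j$ and has at most $Cd^2$ members.

Given the history at time $t_j$, the variable $v_u^\top(z-m_{t_j})$ is a centered Gaussian with variance at most one. Its conditional expectation at time $T$ is $v_u^\top(m_T-m_{t_j})$, which is sub-Gaussian with parameter one by Jensen's inequality. Except with probability $Cnd^2e^{-\delta^2d/2}$, we thus have $v_u^\top(m_T-m_{t_j})\le\delta\sqrt d$ for all $j$ and all $u\in\mathcal L_j$.

**Conclusion.** Suppose all three events hold and $v_u^\top m_T>\phi^2\sqrt d$. Let $j$ be the first index with $v_u^\top m_{t_j}>\phi^2\sqrt d$. Since $m_0=0$, we have $j\ge1$. By (a), $u\in\mathcal L_j$. By (b), $v_u^\top m_{t_j}\le(\phi^2+\delta)\sqrt d$. By (c), $v_u^\top m_T\le(\phi^2+2\delta)\sqrt d$. □

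### A.3 Binary Rewards

Assume $T\ge(dL)^3$, and keep the parameters of Section 4.4. Let $P_0$ be the transcript law under independent fair signs. *Define* a measure $\widetilde P_z$ by the density in (4.2).

For real $\mu$, we have $e^{-\mu^4/12}\le e^{-\mu^2/2}\cosh\mu\le1$. Applying this in each round shows that the total mass of $\widetilde P_z$ lies between $1-T\sigma^4\|z\|^4/12$ and one.

Let $\widetilde{\mathbb P}=G(dz)\widetilde P_z$, and write its total mass as $1-\chi$. Since $\int\|z\|^4dG\le3d^2$ and $T\sigma^2\le3L$,
$$\chi\le\frac{9L^2d^2}{4T}\le\frac3{dL}.$$
The $z$-marginal of $\widetilde{\mathbb P}$ is dominated by $G$. Its conditional law of $z$ given the transcript is exactly $\mathcal N(m,\Sigma)$. The calculations of Lemma 4.3 therefore give
$$\begin{aligned}4\int D^2\,d\widetilde{\mathbb P}&\le2d+(1-\chi)\big(2d-4(d-sd)\big)\le2d\chi+4sd,\\ \int\|m\|^2\,d\widetilde{\mathbb P}&\le d-(1-\chi)(d-sd)\le d\chi+sd.\end{aligned}$$
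Both conclusions of that lemma thus hold for $\widetilde{\mathbb P}$.

The chain (4.5) also holds for these measures. Since each $\widetilde P_{z_u}$ has mass at most one, taking complements gives
$$\frac1N\sum_u\widetilde P_{z_u}(x^\top z_u>h)\le\chi+\widetilde{\mathbb P}(x^\top z>h)+CL^{-1/3}\le\frac4{\delta^2K}+CL^{-1/3}.$$

For typical $u$, let the actual reward be a sign with mean $X_t^\top\theta$, where $\theta=\sigma z_u$. The transcript then has density $\prod_t(1+Y_tX_t^\top\theta)$ with respect to $P_0$. Since $\log(1+y)\le y-y^2/2+y^3/3$ for $y>-1$, its law is at most $e^{T\|\theta\|^3/3}\widetilde P_{z_u}$.

Finally, $T\|\theta\|^3\le C(dL)^{3/2}/\sqrt T\le C$. Under the actual laws, the average probability of $\{x^\top z_u>h\}$ over typical $u$ is therefore at most $C(\delta^{-2}K^{-1}+L^{-1/3})$. The proof concludes as in Section 4.4. □

## B COMPLETION OF THE UPPER BOUNDS

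### B.1 Proof of Lemma 5.2

Let $w_t$ maximize $2\sum_k\sqrt{w_k}+\sum_{t'<t}\langle w,\widehat W_{t'}\rangle$ over the simplex. Draw $J_t\sim w_t$, and set
$$U_{t,k}=\frac{\mathbf 1\{J_t=k\}W_t}{2\sqrt{VT}\,w_{t,k}},\qquad\widehat W_{t,k}=\min\Big\{U_{t,k},\frac1{4\sqrt{w_{t,k}}}\Big\}+\frac1{4T\sqrt{w_{t,k}}}.$$
The optimality conditions give $w_{t,k}^{-1/2}\le\sqrt M+2\|\sum_{t'<t}\widehat W_{t'}\|_\infty$. Since $\mathbb E_t|U_{t,k}|\le1$, induction shows that $w_{t,k}^{-1/2}$ and $\widehat W_{t,k}$ are integrable.

We have $\mathbb E_tU_{t,k}^2\le1/(4Tw_{t,k})$, and $(y-c)_+\le y^2/(4c)$ for $c>0$. Hence
$$0\le\mathbb E_t(\widehat W_{t,k}-U_{t,k})\le\frac1{4T\sqrt{w_{t,k}}},\qquad\mathbb E_t\widehat W_{t,k}^2\le\frac5{8Tw_{t,k}}.\tag{B.1}$$

The Bregman divergence of $-2\sqrt w$ is $(\sqrt{w'}-\sqrt w)^2/\sqrt w$. For $y\le1/(2\sqrt w)$, completing the square in $\sqrt{w'}-\sqrt w$ gives
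$$(w'-w)y-\frac{(\sqrt{w'}-\sqrt w)^2}{\sqrt w}\le\frac{w^{3/2}y^2}{1-y\sqrt w}\le2w^{3/2}y^2.$$
The standard analysis of the regularized leader (Lattimore & Szepesvári, 2020, Theorem 28.5) bounds its regret by the range of the regularizer plus the sum of these stability terms. Thus
$$\sum_t\big(\widehat W_{t,k}-\langle w_t,\widehat W_t\rangle\big)\le2\sqrt M+2\sum_{t,j}w_{t,j}^{3/2}\widehat W_{t,j}^2.$$
Take expectations, and use (B.1) and $\sum_j\sqrt{w_{t,j}}\le\sqrt M$. This gives
$$\mathbb E\sum_t\big(U_{t,k}-\langle w_t,U_t\rangle\big)\le\big(2+\tfrac54+\tfrac14\big)\sqrt M.$$
Multiply by $2\sqrt{VT}$. □

### B.2 Proof of Lemma 5.3

Suppress the group index, and let sums over $i$ range over the group. Put $e_t=a_{I_t}^\top(\theta-\vartheta_t)$, so that $|e_t|\le2$. By (5.2) and (5.3), $\mathbb E_ty_{t,i}=\eta\mu_i$.

Sub-Gaussianity and $|g_{t,i}e_t|\le2H$ give
$$\mathbb E_t\big[e^{g_{t,i}r_t-g_{t,i}^2/2}\mid I_t\big]\le e^{g_{t,i}e_t}\le1+g_{t,i}e_t+\tfrac12e^{2H}g_{t,i}^2e_t^2.$$
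Average over $I_t$ and use $1+y\le e^y$. We obtain $\mathbb E_te^{y_{t,i}}\le e^{u_{t,i}}$, where
$$u_{t,i}=\eta\mu_i+\tfrac12\mathbb E_tg_{t,i}^2+\tfrac12e^{2H}\mathbb E_t[g_{t,i}^2e_t^2].$$
By (5.3), $|u_{t,i}|\le C_H\eta$.

For an optimal action $j$ in the group, the exponential update implies
$$\sum_ty_{t,j}\le\log(2N/d)+\sum_t\log\sum_ip_{t,i}e^{y_{t,i}}.$$
By Jensen's inequality and Hoeffding's lemma, the conditional expectation of the $t$-th logarithm is at most $\sum_ip_{t,i}u_{t,i}+C_H\eta^2$. Therefore
$$\eta\,\mathbb E\sum_t(\mu^\star-\bar\mu_t)\le L+\log2+\tfrac12\mathbb E\sum_t\omega_t+\tfrac12e^{2H}\mathbb E\sum_t\omega_te_t^2+C_H\eta^2T.\tag{B.2}$$

It remains to control the regression error. Projection does not increase the distance to $\theta$, so
$$\|\vartheta_{t+1}-\theta\|^2\le\|\vartheta_t-\theta\|^2-2\beta\omega_tr_te_t+\beta^2\omega_t^2r_t^2.$$
Given the past and $I_t$, the residual $r_t$ has mean $e_t$ and second moment at most five. Also $\omega_t\le H^2$. Summing over $t$,
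$$2\beta\,\mathbb E\sum_t\omega_te_t^2\le1+5\beta^2H^2\,\mathbb E\sum_t\omega_t.$$
With our choice of $\beta$, this gives
$$e^{2H}\,\mathbb E\sum_t\omega_te_t^2\le C_H+H^{-1}\,\mathbb E\sum_t\omega_t.$$
Substitute into (B.2), and note that $\frac12(1+1/H)\mathbb E_t\omega_t=\eta b_t$. □

### B.3 Finite Variance

Choose a basis of the span from $\mathcal A$ with maximal absolute determinant. By Cramer's rule, every action is a combination of its members with coefficients in $[-1,1]$.

Estimate the mean of each basis action by a median of $C\log(dT)$ averages, each over $\lceil4d^2H^2\rceil$ pulls. By the inequalities of Chebyshev and Hoeffding, all errors are at most $1/(dH)$ with probability at least $1-1/T$. On this event, the vector $\vartheta$ that interpolates the estimates satisfies $|a_i^\top(\vartheta-\theta)|\le1/H$ for all $i$. This phase and its failure event together contribute at most $CH^2d^3\log(dT)$ to the regret.

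Condition on a successful outcome. Run Algorithm 1 with every $\vartheta_{t,k}$ fixed at $\vartheta$, and replace (5.2) by
$$y_{t,i}=\eta a_i^\top\vartheta+g_{t,i}r_t-\tfrac16g_{t,i}^2r_t^2+\tfrac16(1+1/H)\eta^2\ell_{t,i}.$$
Since $\mathbb E_t[r_t^2\mid I_t]\le1+1/H$, we have $\mathbb E_ty_{t,i}\ge\eta\mu_i$.

We use the inequality $e^{y-y^2/6}\le1+y+y^2/3$ of Delyon (2009). It holds for all real $y$, because the logarithm of the ratio of the right side to the left vanishes at zero and has derivative $y^3/(9+9y+3y^2)$. Applied to $g_{t,i}r_t$, it gives
$$\mathbb E_te^{y_{t,i}}\le\exp\big(\eta\mu_i+\tfrac12(1+1/H)\eta^2\ell_{t,i}\big).$$
The exponent has absolute value at most $(1+H)\eta$. The exponential-weights argument of Appendix B.2 now proves Lemma 5.3 with no regression term.

The rest of Section 5.3 uses only the variance bound. Gaps are nonnegative, so stopping the algorithm when the horizon is reached cannot increase its regret. □

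## C PROOF OF COROLLARY 3.3

**Upper bound.** Regret at most $T$ is always achievable. For $N<3d$, apply Lemma 5.2 directly to the actions with $V=2$, and use $N\le Cd\log(1+N/d)$. For $N\ge3d$ and $T\ge2dL$, apply Theorem 5.1 with $H=2$.

**Lower bound.** Let $K\ge3$ be the constant of Theorem 3.1 for $\varepsilon=1/2$. Suppose first that $N\ge Kd$ and that $d$ exceeds a sufficiently large constant. Apply that theorem with $N'=\min\{N,\lfloor e^{d/K}\rfloor\}$ actions. Since $N\le e^d$, the quantity $\log(N'/d)$ is at least a constant multiple of $\log(1+N/d)$.

In the remaining cases, $d\log(1+N/d)\le Ck$, where $k=\min\{N,d\}\ge2$. Take $k$ standard basis vectors as the actions. The usual Gaussian multi-armed argument (Lattimore & Szepesvári, 2020, proof of Theorem 15.2), with gap $\Delta=\frac13\min\{1,\sqrt{(k-1)/T}\}$, gives regret $\Omega(\min\{T,\sqrt{kT}\})$. Its parameters have at most two nonzero entries, $\Delta$ and $2\Delta$, so they lie in the unit ball. □
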